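# On the exact worst-case order of the SCD semismooth\* Newton method for contact problems with Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a discrete three-dimensional contact problem with $p$ contact nodes and small Coulomb friction, the SCD semismooth\* Newton method converges locally quadratically for each load. We show that the order attainable uniformly in the load is generically only $2^{1/p}$. For almost every stiffness matrix, all but finitely many contractive step parameters and all sufficiently small friction coefficients, the method with a forward-backward safeguard needs $p\log_2(1+b/p)+O(p)$ steps in the worst case to gain $b$ bits. This covers finite element matrices of generic inhomogeneous anisotropic materials. If the friction laws are slightly anisotropic and accessible only through resolvents and local derivatives, then for large $b$ every deterministic method needs $\Omega(p\log b)$ evaluations, already for a stiffness matrix of condition number below five.

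**Keywords.** Newton method, semismoothness\*, generalized equation, Coulomb friction, order of convergence, lower complexity bound.

**AMS Subject classification.** 65K15, 65Y20, 74M10, 90C33.

## 1 Introduction

We study the *generalized equation* (GE)

$$0\in Au-l+Q(u),\qquad Q(u)=\prod_{i=1}^p\tilde Q(u^i)\times\{0\},\tag{1.1}$$

$$\tilde Q(v)=\{(-\mathcal F\vartheta z,\vartheta)\mid z\in\partial\|v_{12}\|,\ \vartheta\in N_{\mathbb R_+}(v_3)\},\tag{1.2}$$

by which Gfrerer, Mandlmayr, Outrata and Valdman [5] model a discretized elastic body on a rigid foundation. The stiffness matrix $A\in\mathbb R^{n\times n}$ is symmetric positive definite, $l$ is the load, $\mathcal F$ is the friction coefficient, and $u^i\in\mathbb R^3$ belongs to the $i$-th contact node.

In [5] this GE is solved by the SCD (subspace containing derivative) semismooth\* Newton method of [6, 7], and superlinear convergence is proved near every SCD regular solution. As the theory of strongly semismooth equations [12] suggests, the rate is in fact quadratic. One might therefore hope that about $\log_2b$ steps give $b$ correct bits, whatever the load. Josephy's method, which leaves $Q$ intact, does converge quadratically and locally uniformly in parameters under strong regularity [4].

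We show that linearizing $Q$ costs a factor $p$. Let $\mathcal N(b)$ be the largest number of steps, over all loads, that the safeguarded method needs to get from the origin to relative error $2^{-b}$. Our first result is

$$\mathcal N(b)=p\log_2(1+b/p)+O(p).\tag{1.3}$$

It holds under three assumptions: certain minors of $A$ are nonzero, the parameter $\gamma>\lambda_{\max}(A)/2$ of the approximation step avoids finitely many values, and $\mathcal F$ is sufficiently small. Under these assumptions (1.1) has a unique solution, which is Lipschitz in $l$. The condition on $A$ holds for almost all matrices. On the meshes of [5] it holds for an open dense set of elasticity tensor fields. The lower bound is attained by full Newton steps, so it also applies to the undamped method and to the line search of [5], with exact linear solves.

Our second result concerns all deterministic methods that know $A$ and $l$ but evaluate a nearly isotropic friction law as a black box. For a well-conditioned $A$ and large $b\ge p^2$, each of them needs $\Omega(p\log b)$ evaluations. In this model the SCD Newton method is optimal up to a constant factor.

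Both results come from the fact that the Coulomb slip bound is proportional to the unknown pressure. A sliding node whose slip and pressure have size $\delta$ contributes curvature $1/\delta$, which the method does not notice until the error has dropped to $\delta$. At that point quadratic convergence starts afresh, and this can happen once per node. The effect is absent in the plane and for Tresca friction (Remark 3.3).

Earlier limitations are of a different kind. Papadopoulos and Hintermüller [11] study the growth of active set iteration counts under mesh refinement for obstacle and Signorini problems, whereas our mesh is fixed. Chen, Ma and Sun [3] construct projections with a low order of semismoothness at one point, whereas here the order is two at every solution. Semilocal sufficient conditions for convergence are given in [13].

The classical oracle bound $\Omega(\log b)$ is due to Nemirovsky and Yudin [10], whose resisting oracle technique we use. In [1] it appears as an additive term without a dimensional factor. Jang and Ryu [9] show that derivatives do not accelerate fixed point computations when the dimension exceeds twice the number of queries. We treat the opposite regime, with many more queries than unknowns.

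Section 2 describes the friction laws and the method, and Section 3 proves the upper bound in (1.3). The condition on $A$ is examined in Section 4. The two lower bounds, which are the main results, occupy Sections 5 and 6.

As in [5], we split $y\in\mathbb R^n$ into $(y^1,\dots,y^p,y^R)$ and write $v_{12}=(v_1,v_2)$. Further, $y^c=(y^1,\dots,y^p)$, the $e_a$ are the unit vectors, and norms are Euclidean or spectral. By $\overline\nabla J(w)$ we denote the set of limits of Jacobians of $J$ at points tending to $w$. The relation $x\asymp y$ means $x=O(y)$ and $y=O(x)$.

## 2 Preliminaries

### 2.1 Friction laws and their resolvents

Throughout, $0<\mathcal F\le1$. Put $\nu(\theta)=(\cos\theta,\sin\theta)$ and $t(\theta)=\nu'(\theta)$.

**Definition 2.1.** For an integer $m\ge3$, let $\Phi_m$ be the set of $2\pi$-periodic $C^\infty$ functions $\varphi$ such that $\varphi-1$ and its derivatives up to order $m$ are bounded in modulus by $1/10$. Its elements are called *laws*.

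For a law $\varphi$ we have $\kappa:=\varphi+\varphi''\in[4/5,6/5]$. Hence $\varphi$ is the support function of a convex body $\mathcal C$, not necessarily symmetric. The boundary point of $\mathcal C$ with outer normal $\nu(\theta)$ is

$$g(\theta)=\varphi(\theta)\nu(\theta)+\varphi'(\theta)t(\theta),\qquad\text{and}\quad g'=\kappa t.$$

The corresponding $\tilde Q$ is obtained from (1.2) by replacing $\partial\|v_{12}\|$ with $\{g(\theta)\}$ if $v_{12}$ is a positive multiple of $\nu(\theta)$, and with $\mathcal C$ if $v_{12}=0$. Each node may have its own law. The *isotropic* law $\varphi\equiv1$ gives (1.2) itself. Other laws are needed only for Section 6.

The space $\mathbb R^3$ is covered by the closed cones of separation, sticking and sliding,

$$Z_1=\{w\mid w_3\ge0\},\qquad Z_2=\{w\mid w_3\le0,\ w_{12}\in-\mathcal Fw_3\,\mathcal C\},$$

$$Z_3=\{(\sigma\nu(\theta)+\lambda g(\theta),-\lambda/\mathcal F)\mid\theta\in\mathbb R,\ \sigma,\lambda\ge0\}.$$

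For the isotropic law, the next lemma is essentially contained in [5, Section 6].

**Lemma 2.2.** *The resolvent $\tilde J=(I+\tilde Q)^{-1}$ equals $w$ on $Z_1$, $0$ on $Z_2$ and $(\sigma\nu(\theta),0)$ on $Z_3$. It is Lipschitz with constant $\max_\theta(1+\mathcal F^2\|g(\theta)\|^2)^{1/2}\le3/2$. Every $D\in\overline\nabla\tilde J(w)$ is of one of the following types.*

1. *$w\in Z_1$ and $D=I$.*
2. *$w\in Z_2$ and $D=0$.*
3. *$w\in Z_3$ has parameters $(\theta,\sigma,\lambda)$ and, with $t,g,\kappa$ evaluated at $\theta$ and some $\alpha\in[0,1]$,*

$$Dh=\big((I-\alpha tt^T)(h_{12}+\mathcal Fh_3g),0\big),\qquad\alpha\sigma=(1-\alpha)\kappa\lambda.\tag{2.1}$$

*Proof.* Solving $w\in v+\tilde Q(v)$ gives $v_3=\max\{w_3,0\}$ and $v_{12}=w_{12}-\Pi_{\lambda\mathcal C}(w_{12})$, where $\lambda=\mathcal F\max\{-w_3,0\}$ and $\Pi$ is the metric projection. This yields continuity and the three expressions.

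Outside $Z_1\cup Z_2$ we have $\sigma,\lambda>0$, the map $\tilde J$ is smooth, and

$$dw_{12}+\mathcal Fg\,dw_3=\nu\,d\sigma+(\sigma+\kappa\lambda)t\,d\theta,\qquad dv_{12}=\nu\,d\sigma+\sigma t\,d\theta.$$

This proves (2.1) there, and (2.1) passes to limits. The cones $Z_1,Z_2$ are convex with nonempty interior, so a Jacobian at one of their points must be $I$ or $0$, respectively. They cut any segment into finitely many pieces, so the bound on $\|D\|$ is a Lipschitz constant. $\square$

If $D$ is of type 3 and $\hat w\in Z_3$ has parameters $(\hat\theta,\hat\sigma,\hat\lambda)$, then (2.1) gives

$$D\hat w-\tilde J(\hat w)=\Big(-\alpha\hat\sigma\sin(\hat\theta-\theta)\,t+\hat\lambda(I-\alpha tt^T)\big(g(\hat\theta)-g(\theta)\big),\,0\Big).\tag{2.2}$$

In particular, $Dw=\tilde J(w)$ for all three types.

### 2.2 The method

Let $J=(I+Q)^{-1}$. It acts by $\tilde J$ on each node and as the identity on $w^R$. Let $\Lambda$ be the largest of the nodal constants from Lemma 2.2, let $\gamma>0$, and put $K=I-A/\gamma$. We assume that

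$$\Lambda\|K\|\le q\quad\text{for a fixed }q\in(0,1).\tag{2.3}$$

If $\gamma>\lambda_{\max}(A)/2$ and $q\in(\|K\|,1)$, this holds for all small $\mathcal F$. The values of $Q$ are cones, so we may divide $A$ and $l$ by $\gamma$ and take $\gamma=1$.

The solutions of (1.1) are the fixed points of the $q$-contraction $T(u)=J(Ku+l)$. Thus there is exactly one solution $\bar u$, and it is Lipschitz in $l$. We put $\bar w=K\bar u+l$. The residual $r(u)=\|u-T(u)\|$ satisfies

$$(1-q)\|u-\bar u\|\le r(u)\le2\|u-\bar u\|,\qquad r(T(u))\le q\,r(u).\tag{2.4}$$

At an iterate $u$, the approximation step of [5] computes $w=Ku+l$ and $\hat d=J(w)$. The Newton step [5, Section 5] selects a subspace $\operatorname{rge}(X,Y)\in\mathcal SQ(\hat d,w-\hat d)$, solves $(AX+Y)y=(A-I)(u-\hat d)$, and sets $u^+=\hat d+Xy$.

The graph of $Q$ is $\{(J(w),w-J(w))\mid w\in\mathbb R^n\}$, so these subspaces are precisely $\operatorname{rge}(D,I-D)$ with $D\in\overline\nabla J(w)$, cf. [7]. The linear system then says $y=K(u^+-u)$. Using $Dw=J(w)$, we obtain

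$$u^+=D(Ku^++l),\qquad u^+-\bar u=(I-DK)^{-1}\rho,\qquad\rho:=D\bar w-J(\bar w).\tag{2.5}$$

Note that $\rho^R=0$. For variational inequalities, such a reduction to a nonsmooth equation was made in [2]. We add a safeguard in the spirit of the hybrid methods of [8].

**Algorithm 1.**

1. Take $u^{(0)}\in\mathbb R^n$ and $k=0$.
2. If $r(u^{(k)})=0$, stop. All later iterates are then understood to equal $u^{(k)}$.
3. **Approximation step:** Compute $w^{(k)}=Ku^{(k)}+l$ and $J(w^{(k)})$.
4. **Newton step:** Select $D\in\overline\nabla J(w^{(k)})$ and solve $u^+=D(Ku^++l)$.
5. Put $u^{(k+1)}=u^+$ if $r(u^+)\le q\,r(u^{(k)})$, and $u^{(k+1)}=T(u^{(k)})$ otherwise. Increase $k$ and return to 2.

## 3 On the number of steps that suffice

**Lemma 3.1.** *Let $w,\bar w\in\mathbb R^3$ and $D\in\overline\nabla\tilde J(w)$. Put $\delta=\|\bar w\|$, $\eta=\|w-\bar w\|$ and $\rho=D\bar w-\tilde J(\bar w)$. Then $\|\rho\|\le3\delta$. If $\delta>0$, then also*

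$$\|\rho\|\le C_0\eta^2/\delta+3\tau,$$

*where $\tau=\operatorname{dist}(\bar w,Z_s)\le\eta$ for some $s\in\{1,2,3\}$, and $C_0$ depends only on $\mathcal F$.*

*Proof.* The map $E(x)=Dx-\tilde J(x)$ is $3$-Lipschitz and $E(0)=0$. This gives the first bound.

Let $s$ be the type of $D$, and let $\hat w$ be a point of $Z_s$ nearest to $\bar w$. Then $\tau\le\eta$ and $\|\rho\|\le\|E(\hat w)\|+3\tau$. For $s=1,2$ we have $E(\hat w)=0$. For $\eta>\delta/2$, the first bound gives $\|\rho\|\le12\eta^2/\delta$.

It remains to treat $s=3$ and $\eta\le\delta/2$. Then $\|\hat w\|\ge\delta/2$ and $\|\hat w-w\|\le2\eta$. Take $\Delta=\hat\theta-\theta\in[-\pi,\pi]$. By Lemma 2.2, the quantities $\sigma\nu$, $\lambda g$, $\sigma$ and $\lambda$ are Lipschitz functions on $Z_3$. Therefore

$$\hat\sigma\|\nu(\hat\theta)-\nu(\theta)\|+\hat\lambda\|g(\hat\theta)-g(\theta)\|=O(\eta).$$

Both norms are at least $(2/\pi-1/5)|\Delta|$, because $\|(g-\nu)'\|\le1/5$. Hence $(\hat\sigma+\hat\lambda)|\Delta|=O(\eta)$. Since $\delta=O(\hat\sigma+\hat\lambda)$, also $\Delta=O(\eta/\delta)$. Taylor expansion of (2.2) gives

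$$E(\hat w)_{12}=\Delta\big[(1-\alpha)\kappa\hat\lambda-\alpha\hat\sigma\big]t+O\big((\hat\sigma+\hat\lambda)\Delta^2\big).$$

By (2.1), the bracket equals $(1-\alpha)\kappa(\hat\lambda-\lambda)-\alpha(\hat\sigma-\sigma)=O(\eta)$. Thus $E(\hat w)=O(\eta^2/\delta)$. $\square$

**Theorem 3.2.** *Assume (2.3), with arbitrary laws from $\Phi_3$. Every run of Algorithm 1 terminates or converges Q-quadratically. Moreover, there is a constant $C$, depending only on $q$ and $\mathcal F$, such that for every $b>0$*

$$\|u^{(k)}-\bar u\|\le2^{-b}\|u^{(0)}-\bar u\|\qquad\text{whenever }k\ge p\log_2(1+b/p)+Cp.$$

*Proof.* Put $\eta_k=r(u^{(k)})/(1-q)$. Then $\eta_k\ge\|w^{(k)}-\bar w\|$ and $\eta_{k+1}\le q\eta_k$. In both cases of step 5 we have $r(u^{(k+1)})\le r(u^+)$.

Let $\tau_1,\dots,\tau_{4p}$ list the numbers $\delta_i=\|\bar w^i\|$ and $\operatorname{dist}(\bar w^i,Z_s)$. Define

$$\Psi(\eta)=\Big(\sum_{\tau_j\le\eta}\tau_j^2\Big)^{1/2},\qquad d(\eta)=\min\{\delta_i\mid\delta_i>\eta\},$$

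with $\min\emptyset=\infty$. Apply the first bound of Lemma 3.1 to the nodes with $\delta_i\le\eta_k$ and the second bound to the others. By (2.4) and (2.5),

$$\eta_{k+1}\le C_1\max\{\eta_k^2/d(\eta_k),\ \Psi(\eta_k)\},\qquad C_1=C_1(q,\mathcal F)\ge1.\tag{3.1}$$

For small $\eta$, the function $\Psi$ vanishes and $d$ is constant. This proves the first assertion.

Now suppose $\eta_N>0$, and consider the steps $k=0,\dots,N-1$.

*Steps with $\eta_{k+1}\le C_1\Psi(\eta_k)$.* For at most $4p$ of them, the interval $(\eta_{k+1},\eta_k]$ contains some $\tau_j$. For the others, $\Psi(\eta_{k+1})=\Psi(\eta_k)\ge\eta_{k+1}/C_1$. Summing a geometric series for each $\tau_j$ gives

$$\sum_{k\le N}\Psi(\eta_k)^2/\eta_k^2\le4p/(1-q^2).$$

So there are $O(p)$ steps of this kind.

*The remaining steps.* Assign each of them to a node $i$ with $d(\eta_k)=\delta_i$. Only $O(1)$ steps assigned to $i$ satisfy $\delta_i/(2C_1)<\eta_k<\delta_i$. Let $m_i$ be the number of the other steps assigned to $i$.

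At each of these $m_i$ steps, the increasing sequence $y_k=\log_2(\delta_i/(C_1\eta_k))$ satisfies $y_k\ge1$ and $y_{k+1}\ge2y_k$. The $j$-th of them therefore decreases $\log_2\eta_k$ by at least $2^{j-1}$. Hence

$$\sum_i(2^{m_i}-1)\le b':=\log_2(\eta_0/\eta_N),$$

and concavity of the logarithm gives $\sum_im_i\le p\log_2(1+b'/p)$.

Altogether $N\le p\log_2(1+b'/p)+O(p)$. If $\|u^{(N)}-\bar u\|>2^{-b}\|u^{(0)}-\bar u\|$, then $b'\le b+\log_2(2/(1-q))$ by (2.4). The assertion follows. $\square$

**Remark 3.3.** For planar problems, $\tilde J$ is linear on each of four cones. The quadratic term in (3.1) disappears, and the algorithm terminates after $O(p)$ steps. For Tresca friction with a fixed slip bound $\lambda>0$, the quadratic term is $\eta_k^2/\lambda$ for all nodes. The same count then gives $\log_2(1+b)+O(p)$ steps once $\eta_0\le\lambda$.

## 4 On fully coupled stiffness matrices

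A lower bound requires some interaction between the nodes, since for $A=\gamma I$ one step solves the problem.

**Definition 4.1.** We call $A$ *fully coupled* if the following holds for every $\mathcal I\subset\{1,\dots,3p\}$. After the rows and columns in $\mathcal I$ are deleted from $A$, the inverse of the remaining matrix has a nonzero entry at every position $(a,a')$ with $a,a'\in\{1,\dots,3p\}\setminus\mathcal I$.

In mechanical terms, whichever contact components are clamped, a force in one free contact component moves all the other free ones. The definition asks finitely many minors to be nonzero. It is satisfied by $I+\mathbf 1\mathbf 1^T$, and hence by almost every symmetric positive definite matrix.

Let $P_{\mathcal I}$ be the diagonal matrix with zeros at the positions in $\mathcal I$ and ones elsewhere. Let $G_{\mathcal I}$ be the leading $3p\times3p$ block of $K(I-P_{\mathcal I}K)^{-1}$. We call $\gamma$ *admissible* if $\gamma>\lambda_{\max}(A)/2$ and no $G_{\mathcal I}$ has a zero entry.

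**Lemma 4.2.** *If $A$ is fully coupled, then every $\gamma\ge\lambda_{\max}(A)$ is admissible, and so are all but finitely many $\gamma>\lambda_{\max}(A)/2$.*

*Proof.* Let $a\ne a'$ be contact indices and $x=(I-P_{\mathcal I}K)^{-1}e_{a'}\neq 0$. For $j\ne a'$ we have $x_j=0$ if $j\in\mathcal I$, and $(Ax)_j=0$ otherwise. If $(Kx)_a=0$, it follows that $x_a=(Ax)_a=0$.

Put $\mathcal I'=\mathcal I\setminus\{a,a'\}$. Then $x$ vanishes on $\mathcal I'$, and $Ax$ vanishes outside $\mathcal I'\cup\{a'\}$. So $x$ is a nonzero multiple of column $a'$ of the inverse belonging to $\mathcal I'$, and $x_a=0$ contradicts Definition 4.1. Thus the off-diagonal entries of $G_{\mathcal I}$ never vanish.

For $\gamma\ge\lambda_{\max}(A)$, the matrix $K(I-P_{\mathcal I}K)^{-1}=K^{1/2}(I-K^{1/2}P_{\mathcal I}K^{1/2})^{-1}K^{1/2}$ is positive semidefinite. The nonzero off-diagonal entries of $G_{\mathcal I}$ then force its diagonal entries to be positive. These entries are rational in $\gamma$, so they have only finitely many zeros. $\square$

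Consider now a conforming mesh of linear tetrahedra or nondegenerate trilinear hexahedra on a body $\Omega$. Suppose the Dirichlet conditions make the stiffness matrix positive definite. Call an edge *free* if one of its endpoints is neither a Dirichlet node nor a contact node. Let $\mathcal E$ be the open convex set of continuous fields of symmetric positive definite elasticity tensors on $\overline\Omega$, with the maximum norm.

**Proposition 4.3.** *Suppose any two elements are joined by a chain of elements in which neighbours share a free edge. Then the stiffness matrix is fully coupled for all tensor fields in an open dense subset of $\mathcal E$.*

*Proof.* Fix $\mathcal I$, and let $V$ be the finite element space with the components in $\mathcal I$ clamped. For a linear functional $\xi$ on $V$ and $\mathbb E\in\mathcal E$, let $u_\xi(\mathbb E)\in V$ be the displacement caused by the load $\xi$. It is continuous in $\mathbb E$ and rational along lines. Hence a linear function of $u_\xi(\mathbb E)$ either vanishes identically or is nonzero on an open dense set.

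Write $\xi\sim\zeta$ if $\zeta(u_\xi(\mathbb E))\not\equiv0$. It suffices to prove $\xi\sim\zeta$ for all nonzero $\xi,\zeta$. Say that $\xi$ *reaches* an element if, for some $\mathbb E$, the strain $\varepsilon(u_\xi(\mathbb E))$ is not identically zero there.

First, if $\xi$ and $\zeta$ reach the same element, then $\xi\sim\zeta$. Indeed, one field $\mathbb E$ serves for both. The strains are analytic inside the element, so they have nonzero values $\varepsilon_1,\varepsilon_2$ at a common interior point. The derivative of $\zeta(u_\xi(\cdot))$ in a direction $\mathbb H$ is

$$-\int_\Omega\mathbb H\,\varepsilon(u_\xi):\varepsilon(u_\zeta).$$

It is negative for $\mathbb H=\chi\,(\varepsilon_1\otimes\varepsilon_2+\varepsilon_2\otimes\varepsilon_1)$, where $\chi\ge0$ is a cutoff concentrated near that point.

Next, for a free edge $[x,y]$, the elongation $\zeta(v)=\langle v(x)-v(y),x-y\rangle$ is a nonzero functional on $V$. If $\zeta(v)\ne0$, then $v$ is not an infinitesimal rigid motion on any element containing the edge. Since $\zeta(u_\zeta)>0$, the functional $\zeta$ reaches all these elements. If $\xi$ reaches one of them, then $\xi\sim\zeta$, and so $\xi$ reaches all of them.

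Every $\xi\ne0$ reaches some element. By the chain condition it reaches every element, and the first observation completes the proof. $\square$

The meshes in [5, Section 7] satisfy the chain condition, since every interior face has a free edge.

## 5 A lower bound for the SCD semismooth\* Newton method

In this section the law is isotropic, $A$ is fully coupled, $\gamma$ is admissible and normalized to $1$, and $q\in(\|K\|,1)$. We put

$$\mu=\mathcal F^{1/3},\qquad\omega=(1,0,-\mu).$$

In the lemmas and proofs leading to Theorem 5.3, hidden constants depend only on $K$ and $q$. All assertions are meant for $\mu$ below a threshold that also depends only on $K$ and $q$. In particular, (2.3) holds.

### 5.1 One Newton step

Our solutions will have nodal values $\bar w^j=\delta\omega$ with $\delta\ge0$, so that $\tilde J(\bar w^j)=\delta(1-\mathcal F\mu,0,0)$. Suppose such a node is linearized at $w\in\mathbb R^3$. If $w_3>0$, then

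$$D^j=I,\qquad\rho^j=\delta(\mathcal F\mu,0,-\mu).\tag{5.1}$$

If $w_3<0$ and $\alpha=\mathcal F|w_3|/\|w_{12}\|<1$, let $\theta$ be the polar angle of $w_{12}$. Then (2.1) and (2.2) give

$$\begin{aligned}D^j&=\operatorname{diag}(1,1,0)+O(\alpha+\mathcal F),\\ \rho^j&=\delta\big(\mathcal F\mu(\cos\theta-1)\nu(\theta)+(\alpha-\mathcal F\mu)\sin\theta\;t(\theta),\,0\big).\end{aligned}\tag{5.2}$$

In both situations $\tilde J$ is smooth near $w$.

Let $c_0>0$ be half the minimum of $|(G_{\mathcal I})_{a'a}|/\|G_{\mathcal I}e_a\|$ over all $\mathcal I,a,a'$. Call $h\in\mathbb R^{3p}\setminus\{0\}$ *spread* if $|h_a|\ge c_0\|h\|$ for every $a$.

**Lemma 5.1.** *Suppose that $\|D-P_{\mathcal I}\|\le\mu$, and that $\rho_a\ne0$ and $\|\rho-\rho_ae_a\|\le\sqrt\mu\,|\rho_a|$ for some $a\le3p$. Put $x=(I-DK)^{-1}\rho$ and $h^+=(Kx)^c$. Then $h^+$ is spread and $\|h^+\|\asymp\|x\|\asymp|\rho_a|$. If moreover $a\notin\mathcal I$ and $\rho_a<0$, then $h^+_a<|\rho_a|$.*

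*Proof.* We have $\|x\|\asymp\|\rho\|$ and $h^+=\rho_a(G_{\mathcal I}e_a+O(\sqrt\mu))$, which gives the first claims. If $a\notin\mathcal I$, then

$$1+(G_{\mathcal I})_{aa}=\big((I-P_{\mathcal I}KP_{\mathcal I})^{-1}\big)_{aa}\ge\tfrac12,$$

because $I-P_{\mathcal I}KP_{\mathcal I}$ is symmetric with spectrum in $(0,2)$. Hence $h_a^+\le(\frac12+O(\sqrt\mu))|\rho_a|$. $\square$

Given *scales* $\delta_1,\dots,\delta_p\ge0$ and $h\in\mathbb R^{3p}$, put $\bar w^j=\delta_j\omega$ and $w^j=\bar w^j+h^j$. If $\tilde J$ is smooth near all $w^j$, these data determine $D$ and $\rho$. By (2.5), a Newton step then replaces the error $h=(w-\bar w)^c$ by

$$h^+=\big(K(I-DK)^{-1}\rho\big)^c.$$

We say that $h$ has *level $i$* if

$$h\text{ is spread},\qquad\|h\|\le\mu^{2/3}\delta_i,\qquad h^i_3<\mu\delta_i.$$

**Lemma 5.2.** *Let $h$ have level $i$, let $\delta_{j+1}\le\mu\delta_j$ for $j<i$, and put $f=\mathcal F\|h\|^2/\delta_i$.*

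*(a) If $\delta_j\le f$ for all $j>i$, then $h^+$ has level $i$ and $\|h^+\|\asymp f$.*

*(b) If $i<p$, $\delta_{i+1}=f/\mu^2$ and $\delta_j\le f$ for all $j>i+1$, then $h^+$ has level $i+1$, and $\|h^+\|\asymp f$ or $\|h^+\|\asymp f/\mu$.*

*In both cases $\tilde J$ is smooth near every $w^j$, and $D,\rho$ satisfy the hypotheses of Lemma 5.1.*

*Proof.* Since $h$ has level $i$,

$$f/\mu^2\le\mu^{5/3}\|h\|\le\mu^{7/3}\delta_i.\tag{5.3}$$

*Nodes $j\le i$.* Put $s=\|h\|/\delta_j\le\mu^{2/3}$. We have $w^j_3<0$, by assumption for $j=i$ and because $s\le\mu^{5/3}$ for $j<i$. Further, $\|w^j_{12}\|=\delta_j+O(\|h\|)$. So (5.2) applies with $\alpha=O(\mathcal F)$. As $h$ is spread, $|\theta|\asymp s$ and

$$|\alpha-\mathcal F\mu|=\mathcal F\,\frac{|h^j_3+\mu(\|w^j_{12}\|-\delta_j)|}{\|w^j_{12}\|}\asymp\mathcal Fs.$$

The $t$-component of $\rho^j$ therefore has size $\asymp\mathcal F\|h\|^2/\delta_j$, and the $\nu$-component is smaller by a factor $O(\mu)$. Consequently $|\rho^i_2|\asymp f$, the other components of $\rho^i$ are $O(\mu^{2/3}f)$, and $\rho^j=O(\mu f)$ for $j<i$.

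*Nodes $j>i$.* By (5.3), all three components of $w^j$ have modulus $\asymp\|h\|$. So either (5.1) applies, or (5.2) applies with $\alpha=O(\mathcal F)$ and $\rho^j=O(\mathcal F\delta_j)$. In either case $\rho^j=O(\mu\delta_j)$.

It follows that $D=P_{\mathcal I}+O(\mathcal F)$, where $\mathcal I$ consists of the normal components of the nodes with $w^j_3<0$.

In case (a), Lemma 5.1 applies with $a=3i-1$. It gives $\|h^+\|\asymp f$, and $h^+$ has level $i$ by (5.3).

In case (b), suppose first that $w^{i+1}_3<0$. Then $\rho^{i+1}=O(\mu f)$, and the same argument gives $\|h^+\|\asymp f=\mu^2\delta_{i+1}$. So $h^+$ has level $i+1$.

If instead $w^{i+1}_3>0$, take $a=3(i+1)\notin\mathcal I$. Then $\rho_a=-\mu\delta_{i+1}=-f/\mu$, and all other components of $\rho$ are $O(f)$. Lemma 5.1 gives $\|h^+\|\asymp\mu\delta_{i+1}$ and $h^+_a<\mu\delta_{i+1}$. Again $h^+$ has level $i+1$. $\square$

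### 5.2 Construction of the load

Lemma 5.2 tells us how to choose each scale from the preceding iterates. Those iterates depend in turn on all the scales. We resolve this circularity by a fixed point argument.

**Theorem 5.3.** *Let the law be isotropic, $A$ fully coupled, $\gamma$ admissible and $q\in(\|K\|,1)$. There is $\mathcal F_0\in(0,1/2]$ such that for every $\mathcal F\in(0,\mathcal F_0]$ and every integer $M\ge1$, some load with $l^R=0$ and $\bar u\ne0$ has the following properties.*

1. *Started at $u^{(0)}=0$, Algorithm 1 accepts its first $pM$ Newton steps. They are uniquely determined, and each at least halves the residual.*
2. *For all $k\le pM$,*

$$\|u^{(k)}-\bar u\|\ge\mathcal F^{\,3p2^M}\|\bar u\|.$$

*Proof.* **The first step.** Let $S$ be the Schur complement of $A$ on the contact components. For $\mathcal I=\{1,\dots,3p\}$ we have $S=I-G_{\mathcal I}$. As $S$ is also positive definite, it has no zero entry. Reversing the sign of the first coordinate commutes with $J$, so we may assume $S_{31}>0$.

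For $z=(z_2,\dots,z_p)\in[0,\mu^2]^{p-1}$ and $z_1=1$, define $\bar u$, $\bar w$ and a load by

$$\bar w^j=z_j\omega,\quad\bar u^j=\tilde J(\bar w^j),\quad(A\bar u)^R=0,\quad\bar w^R=\bar u^R,\quad l(z)=\bar w-K\bar u.$$

Then $\bar u$ solves (1.1), $\|\bar u\|\asymp1$ and $l^R=0$. For $u^{(0)}=0$ we have

$$(w^{(0)})^c=l^c=S\bar u^c+(\bar w-\bar u)^c=Se_1+O(\mu).$$

All these components have modulus $\asymp1$. Node 1 is in situation (5.1), and every other node is in situation (5.1) or in (5.2) with $\alpha=O(\mathcal F)$. Thus $\rho_3=-\mu$, and the other components of $\rho$ are $O(\mu^3)$. By Lemma 5.1, the first Newton step produces an error $h^{(1)}(z)$ of level 1 for $\delta_1=1$, with $\|h^{(1)}\|\asymp\mu$.

**An auxiliary recursion.** Let phase $i$ consist of the indices $k$ with $(i-1)M<k\le iM$. Suppose $k$ lies in phase $i$, the numbers $\delta_1,\dots,\delta_i$ are defined, and $h^{(k)}$ has level $i$. Put $f_k=\mathcal F\|h^{(k)}\|^2/\delta_i$. If $k=iM$ and $i<p$, define $\delta_{i+1}=f_k/\mu^2$.

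Now let $h^{(k+1)}=(h^{(k)})^+$, where node $j$ is given the scale $\delta_j$ if that number is already defined, and the scale $\min\{z_j,f_k\}$ otherwise.

By (5.3), $\delta_{i+1}\le\mu^2\delta_i$. So Lemma 5.2 applies at every step, and the recursion is well defined. It also gives

$$\|h^{(k+1)}\|=O(f_k/\mu)=O(\mu^{8/3}\|h^{(k)}\|).\tag{5.4}$$

All linearizations take place where $\tilde J$ is smooth. Hence $z\mapsto(\delta_2,\dots,\delta_p)$ is a continuous map of $[0,\mu^2]^{p-1}$ into itself. By Brouwer's theorem it has a fixed point $z$. (For $p=1$ there is nothing to choose.)

**At the fixed point, the recursion is the Newton iteration.** The scale of node $j$ can be truncated only at steps $k<(j-1)M$. For these steps, (5.3) and (5.4) give

$$z_j=\delta_j\le\mu^{5/3}\|h^{((j-1)M)}\|\le\mu^{5/3}\|h^{(k+1)}\|=O(\mu^{2/3}f_k).$$

So $z_j\le f_k$, and no truncation occurs. Therefore $h^{(k)}=(w^{(k)}-\bar w)^c$ for the undamped Newton iterates with load $l(z)$.

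By Lemma 5.1, $\|u^{(k)}-\bar u\|\asymp\|h^{(k)}\|$ for $k\ge1$. Every step thus reduces the error, and by (2.4) the residual, by a factor $O(\mu)$. This proves assertion 1.

**The size of the error.** For $k$ in phase $i$, put $s_k=\|h^{(k)}\|/\delta_i$ and $a_k=\mathcal F^2s_k$. At the first index of a phase, $s_k\asymp\mu$ or $s_k\asymp\mu^2$, so $a_k\ge\mathcal F^3$. Within a phase, $s_{k+1}\asymp\mathcal Fs_k^2$, so $a_{k+1}\ge a_k^2$. Hence

$$a_{iM}\ge\mathcal F^{\,3\cdot2^{M-1}},\qquad\delta_{i+1}/\delta_i=\mu s_{iM}^2\ge a_{iM}^2\ge\mathcal F^{\,3\cdot2^M}.$$

It follows that $\|h^{(pM)}\|=\mathcal F^{-2}a_{pM}\delta_p\ge\mathcal F^{-2}\mathcal F^{\,3p2^M}$. The factor $\mathcal F^{-2}$ absorbs the constant in $\|u^{(pM)}-\bar u\|/\|\bar u\|\asymp\|h^{(pM)}\|$. The earlier errors are larger, so assertion 2 follows. $\square$

Let $E_k$ be the supremum of $\|u^{(k)}-\bar u\|/\|\bar u\|$ over all loads with $\bar u\ne0$ and all runs of Algorithm 1 from the origin.

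**Corollary 5.4.** *Under the assumptions of Theorem 5.3 and for $0<\mathcal F\le\mathcal F_0$, there is a constant $C$, depending only on $q$ and $\mathcal F$, such that*

$$\big|\mathcal N(b)-p\log_2(1+b/p)\big|\le Cp\quad\text{for all }b>0.$$

*Moreover, $\lim_{k\to\infty}\big(\log(1/E_k)\big)^{1/k}=2^{1/p}$.*

*Proof.* The upper bound for $\mathcal N(b)$ is Theorem 3.2. Put $\ell=3\log_2(1/\mathcal F)$. For $b\le2\ell p$ the lower bound is trivial. Otherwise, take the largest $M$ with $\ell p2^M<b$. Theorem 5.3 gives $\mathcal N(b)>pM\ge p\log_2(b/(2\ell p))$.

For large $k$, the two theorems also give $p(2^{k/p-C}-1)\le\log_2(1/E_k)\le2\ell p\,2^{k/p}$, which yields the limit. $\square$

**Remark 5.5.** The line search of [5] accepts every full step that halves the residual, so it generates the same iterates for these loads. At the constructed solutions, all nodes slide under positive pressure. Thus the slow convergence occurs although strict complementarity holds.

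## 6 A lower bound for all deterministic methods

Could another approximation step, higher derivatives or memory remove the factor $p$? To make this question precise, we let the method know $A$, $l$, $\mathcal F$ and $m$, but not the laws $\varphi_1,\dots,\varphi_p\in\Phi_m$.

**Definition 6.1.** A *query* consists of one point $w\in\mathbb R^3$ for each node. The answer at node $i$ is $\tilde J_i(w)$. If $w\in Z_3$ and $w_3<0$, it also contains the angle $\theta$ of $w$, together with the value and all derivatives of $\varphi_i$ at $\theta$. Computations between queries are unrestricted.

One query supplies $J(w)$ and an element of $\overline\nabla J(w)$. Hence Algorithm 1 uses at most two queries per step.

**Lemma 6.2.** *Fix $\varphi\in\Phi_m$ and $w\in\mathbb R^3$. Either the answer at $w$ is the same for all laws, or $w_3<0$ and there is an angle $\psi$ with*

$$z:=-w_{12}/(\mathcal Fw_3)=g(\psi)+\sigma\nu(\psi),\qquad\sigma\ge-1/5,\tag{6.1}$$

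*such that every law coinciding with $\varphi$ near $\psi$ gives the same answer as $\varphi$.*

*Proof.* If $w_3\ge0$, or if $w_3<0$ and $\|z\|<9/10$, the answer does not depend on the law. Otherwise, let $\psi$ maximize $\langle z,\nu(\cdot)\rangle-\varphi$, and let $\sigma$ be the maximum. Then $\sigma\ge\|z\|-11/10\ge-1/5$, and stationarity gives (6.1).

Relation (6.1) remains true for every law $\hat\varphi$ that coincides with $\varphi$ near $\psi$. For $\sigma\ge0$ it determines the answer. Suppose $\sigma<0$. Since $\hat\varphi-4/5$ is still a support function, the body of $\hat\varphi$ contains the disc with radius $4/5$ and centre $g(\psi)-\frac45\nu(\psi)$. The point $z$ lies in the interior of this disc, so the answer is $0$. $\square$

In the second case we fix one such $\psi$ and call it the *inspected angle*.

**Theorem 6.3.** *Let $m\ge3$, $0<\mathcal F\le1$, $p\ge2$ and $L=\lfloor p/2\rfloor$. There are $c=c(m,\mathcal F)>0$ and a symmetric matrix $A\in\mathbb R^{3p\times3p}$ with spectrum in $[3/4,13/4]$ such that the following holds. For every integer $M\ge1$ there is a load for which every deterministic method with at most $LM$ queries returns, for some laws in $\Phi_m$, a point $u$ with*

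$$\|u-\bar u\|\ge\Big(\frac c{LM}\Big)^{L(m+1)^{M+2}}\|\bar u\|>0.$$

*Condition (2.3) holds for this matrix and all laws with $\gamma=2$ and $q=15/16$.*

*Proof.* **A single node.** Where a law has the form $1+\xi\cos\theta$, we have $g(\theta)=\xi e_1+\nu(\theta)$. Consider the sliding equation

$$Bv+\lambda\Big(\xi e_1+\frac v{\|v\|}\Big)=\begin{pmatrix}3\\1\end{pmatrix},\qquad B=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$

For $(\lambda,\xi)=(1,0)$ it has the solution $v=e_1$, with Jacobian $B+e_2e_2^T$. The implicit function theorem gives a solution $V(\lambda,\xi)$ with $\partial_\lambda V=\partial_\xi V=(-3/5,1/5)$ at $(1,0)$.

Let $\Theta$ be the polar angle of $V$. Fix $\epsilon\in(0,1)$ such that, for $|\lambda-1|,|\xi|\le\epsilon$,

$$0<\|V\|\le2,\quad|\Theta|\le\tfrac1{200},\quad\partial_\lambda\Theta,\partial_\xi\Theta\in[\tfrac16,\tfrac14],\quad\partial_\xi V_1\le-\tfrac12.\tag{6.2}$$

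**The matrix and the load.** Nodes $2j-1$ and $2j$ form pair $j$, for $j\le L$. If $p$ is odd, the last node is uncoupled and unloaded. All diagonal blocks of $A$ equal $\operatorname{diag}(B,2)$.

For $j<L$, couple the normal component of each node of pair $j+1$ symmetrically to the first components of nodes $2j-1$ and $2j$, with entries $1/8$ and $-1/8$, respectively. These entries form a matrix of norm $1/4$, which gives the bounds on the spectrum. They imply $\Lambda\|I-A/2\|\le15/16$, so the solution is unique.

With a small $c\le\mathcal F/16$, put

$$s_0=\frac c{LM},\qquad s_{k+1}=s_k^{m+1},\qquad\beta=\frac{\mathcal Fs_{M+1}}{16}.$$

Give both nodes of pair $j$ the load $\beta^{j-1}(3,1,-1/\mathcal F)$.

Suppose that numbers $\lambda_j\in[1,1+\epsilon]$ and $|\xi_i|\le\epsilon$ satisfy

$$\lambda_1=1,\qquad\lambda_{j+1}=1+\frac2{s_{M+1}}\big(V_1(\lambda_j,\xi_{2j-1})-V_1(\lambda_j,\xi_{2j})\big).\tag{6.3}$$

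Suppose also that $\varphi_i(\theta)=1+\xi_i\cos\theta$ near $\Theta(\lambda_j,\xi_i)$ for each node $i$ of pair $j$. Substitution shows that the solution is then

$$\bar u^i=\beta^{j-1}\big(V(\lambda_j,\xi_i),0\big),\tag{6.4}$$

with multipliers given by $-\mathcal F\vartheta_i=\beta^{j-1}\lambda_j$. In particular, $0<\|\bar u\|\le4$.

**The resisting oracle.** We may assume that the method makes exactly $LM$ queries, and we divide them into $L$ stages of $M$ queries. Initially all laws are isotropic. During stage $j$ we change only the laws of pair $j$, and only away from angles already inspected at that pair. By Lemma 6.2, all earlier answers remain valid.

The number $\lambda_j$ is fixed before stage $j$. After $k$ queries of this stage, we maintain the following property.

> $(*_k)$ Both nodes of pair $j$ have the same law $\varphi$. For some $\xi$, it equals $1+\xi\cos\theta$ on the open interval of radius $s_k$ around $\theta^*=\Theta(\lambda_j,\xi)$. This interval contains no angle inspected at either node.

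For $j=1$, property $(*_0)$ is trivial. Fix a smooth cutoff $\chi$ with compact support in $(-1,1)$ and $\chi=1$ on $[-1/2,1/2]$. Under $(*_k)$ and for $|\zeta|\le60s_{k+1}$, define periodically

$$\varphi^\zeta(\theta)=\varphi(\theta)+\zeta\,\chi\Big(\frac{\theta-\theta^*}{s_k}\Big)\cos\theta.$$

This changes the derivatives up to order $m$ by at most $C_ms_k$, and $\sum_ks_k\le2c$. For small $c$, all laws constructed below therefore lie in $\Phi_m$, and all accumulated shifts $\xi$ lie in $[-\epsilon,\epsilon]$. We also require $32s_{k+1}\le s_k$, $c\le1/200$ and $4c<\epsilon/6$.

Let $U^\zeta$ be the open interval of radius $s_{k+1}$ around $\Theta(\lambda_j,\xi+\zeta)$. By (6.2), it lies within distance $16s_{k+1}\le s_k/2$ of $\theta^*$. Thus $\varphi^\zeta=1+(\xi+\zeta)\cos\theta$ on $U^\zeta$.

**Answering a query.** Let $k<M$ and consider the next query. Say that a node of pair $j$ *excludes* $\zeta\in\{0,30s_{k+1},60s_{k+1}\}$ if its inspected angle under $\varphi^\zeta$ lies in $U^\zeta$.

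Suppose one node excludes two values $\zeta\ne\hat\zeta$, with angles $\psi,\hat\psi$. By (6.1),

$$(\xi+\zeta)e_1+(1+\sigma)\nu(\psi)=(\xi+\hat\zeta)e_1+(1+\hat\sigma)\nu(\hat\psi).$$

Take the scalar product with $t(\psi)$. Since $1+\hat\sigma\ge4/5$ and $|\psi|,|\hat\psi|\le1/100$, we get $|\psi-\hat\psi|\le|\zeta-\hat\zeta|/50$. On the other hand, (6.2) gives

$$|\psi-\hat\psi|\ge\tfrac16|\zeta-\hat\zeta|-2s_{k+1}\ge\tfrac1{10}|\zeta-\hat\zeta|,$$

a contradiction.

So one of the three values is excluded by neither node. Give both nodes the corresponding law $\varphi^\zeta$, and answer the whole query with the current laws. Then $(*_{k+1})$ holds.

**Passing to the next pair.** When $(*_M)$ has been reached, replace the law of node $2j-1$ alone by $\varphi^\zeta$, with $\zeta\in[-s_{M+1},0]$. Then $\xi_{2j-1}=\xi+\zeta$ and $\xi_{2j}=\xi$.

Let $j<L$. By (6.2) and (6.3), every value $\lambda_{j+1}\in[1,1+\epsilon]$ is obtained for some such $\zeta$. The corresponding angles $\Theta(\lambda_{j+1},0)$ fill an interval of length at least $\epsilon/6$. At most $2LM$ angles have been inspected at pair $j+1$, and their $s_0$-neighbourhoods have total length at most $4c<\epsilon/6$. Hence $\zeta$ can be chosen so that $(*_0)$ holds for pair $j+1$.

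For $j=L$, both $\zeta=0$ and $\zeta=-s_{M+1}$ are consistent with all answers. By (6.2) and (6.4), the two solutions are at least $\beta^{L-1}s_{M+1}/2\ge8\beta^L$ apart. For one of them, the output has error at least $4\beta^L\ge\beta^L\|\bar u\|$. Finally, $\beta\ge s_{M+1}^2\ge s_0^{(m+1)^{M+2}}$. $\square$

**Corollary 6.4.** *Let $A$ be the matrix of Theorem 6.3. There are positive constants $c_1,c_2,b_0$, depending only on $m$ and $\mathcal F$, with the following property. For $b\ge\max\{p^2,b_0\}$, the least number of queries with which a deterministic method guarantees relative error $2^{-b}$, for all loads and all laws in $\Phi_m$, lies between $c_1p\log b$ and $c_2p\log b$. Algorithm 1 attains the upper bound.*

*Proof.* The upper bound follows from Theorem 3.2. For the lower bound, take $M=\lfloor\log b/(3\log(m+1))\rfloor$. Since $L,M\le\sqrt b$, for large $b$ we have

$$L(m+1)^{M+2}\log_2(LM/c)\le(m+1)^2b^{5/6}\log_2(b/c)<b.$$

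By Theorem 6.3, more than $LM\ge pM/3$ queries are necessary. $\square$

## 7 Conclusion

For small friction, the superlinear convergence proved in [5] improves to quadratic convergence for each load. For fully coupled stiffness matrices and admissible $\gamma$, the order that holds uniformly in the load is exactly $2^{1/p}$. When the friction law is a black box, no deterministic method improves the resulting complexity by more than a constant factor on the example of Section 6.

These are worst-case statements. The constructed solutions have slips and pressures of widely different sizes, so there is no conflict with the good iteration counts reported in [5]. The threshold $\mathcal F_0$ depends on the stiffness matrix, and we have not estimated it. Proposition 4.3 covers materials arbitrarily close to a homogeneous isotropic one, but does not decide full coupling for that material itself. Theorem 6.3 does not cover randomized methods or methods that use a closed formula for the friction law.
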